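# On a Shorter Proof of Position Bias in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang, Jegelka and Jadbabaie (2025) proved that in a deep causal attention network, the context of every token converges to the first token, and they bounded the weight of each later position exponentially. Existing proofs use the triangular form of the attention matrices to derive one decay estimate per position. We show that the full theorem follows from a single estimate: a random walk through the layers reaches the first token with fixed positive probability at each step, and cannot leave it. Neither triangularity nor a position-by-position analysis is needed. We also obtain the companion theorems for sliding-window and prefix masks from a one-layer inequality that holds for every mask with self-loops and a center node. All proofs are self-contained.

## 1 Introduction

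Transformers (Vaswani et al., 2017) do not treat all input positions alike. They retrieve information less reliably from the middle of a long input (Liu et al., 2024), and they place unusually large attention on its opening tokens (Xiao et al., 2024). Wu et al. (2025) traced one source of this *position bias* to the causal mask. Their main theorem states that, with bounded weights, attention accumulated over many layers concentrates on the first token. At depth $t$, the weight left on position $j>1$ is at most $C(1-(j-1)\epsilon)^t$.

This bound varies with $j$, and its existing proofs follow each position through the layers. That suggests a question:

> *Does the theorem require tracking any position other than the first?*

It does not. Table 1 lists the steps that can be removed.

**Table 1.** Steps used to prove the mask theorems. All three approaches begin by bounding the attention scores. The theorem of Herasimchyk et al. concerns the causal mask.

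| | Wu et al. (2025) | Herasimchyk et al. (2026) | This paper |
|---|---|---|---|
| Causal: entries whose lower bound is used | all columns left of $j$ | all columns left of $j$ | first column |
| Causal: triangularity | used | used | not used |
| Causal: decay estimates | one per position, by induction | one for the limit, then one per position, by block norms | one |
| Sliding window | grouping of layers, positivity lemma, interpolation between groups | n/a | one-layer inequality |
| Prefix | merging of nodes, ratio comparison | n/a | same inequality, averaging |

**This paper makes the following contributions:**

- We prove the causal theorem, including its rate and its constraints on $C$ and $\epsilon$, from one absorption estimate. The estimate is classical and the original proof is already short. The simplification is that nothing beyond this estimate is needed.
- We replace the separate arguments for sliding-window and prefix masks by one argument for general masks.
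- We show that the same walk also gives better constants: causal collapse occurs at a depth logarithmic in the sequence length.

## 2 Related Work

**Collapse of multi-layer attention.** Barbero et al. (2024) gave a spectral argument for first-token dominance when all layers share one attention matrix. Wu et al. (2024) proved that token representations converge to one another under any mask with self-loops and a center node. Theorems 4.1, 4.3 and 4.4 below are Theorems 4.1, 4.2 and 4.3 of Wu et al. (2025), and our bound on the scores follows the argument of their Lemma A.1. The closest later work is Herasimchyk et al. (2026), who extend the causal theorem to residual mixing. They obtain the limit by contracting the mass outside the first token, as we do. For the rate, they give a second argument using norms of trailing submatrices. Chowdhury (2026) computes the accumulated attention exactly when each layer attends uniformly.

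**Absorbing Markov chains.** Bounding convergence by a state that every step can reach is an idea of Doeblin (1938). Our vector for general masks adapts the weights that Tseng (1990) used for Markov decision problems, which have the form $1-\eta^{\text{distance}}$. Section 4.3 uses a standard drift argument. We borrow these ideas but invoke no result from the works above.

## 3 Problem Setup

**Notation.** We use the model of Wu et al. (2025). Write $[n]=\{1,\dots,n\}$. There are $N\ge2$ tokens, the case $N=1$ being trivial. A mask is a directed graph $\mathcal G$ on $[N]$ with a self-loop at every node. It has an edge $(k,i)$ when $i$ attends to $k$, and $\mathcal N_i$ is the set of such $k$. Inequalities between vectors are entrywise, and an *average* is a convex combination.

**Definition 3.1 (Center Node).** A node is a *center node* if it has a directed path to every node of $\mathcal G$.

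### 3.1 Attention Masks

We consider three masks in particular:

- the *causal* mask, $\mathcal N_i=[i]$;
- the *sliding-window* mask of width $w\ge2$, $\mathcal N_i=\{k\in[i]:k>i-w\}$;
- the *prefix* mask with $K\in[N]$ prefix tokens, $\mathcal N_i=[\max\{i,K\}]$.

### 3.2 Attention Update

Starting from $X^{(0)}\in\mathbb R^{N\times d}$, layer $t\ge0$ uses $d\times d$ weight matrices to compute

$$
Z^{(t)}=X^{(t)}W_Q^{(t)}\big(X^{(t)}W_K^{(t)}\big)^\top,\qquad
A^{(t)}_{ik}=\frac{\mathbf 1\{k\in\mathcal N_i\}\exp Z^{(t)}_{ik}}{\sum_{l\in\mathcal N_i}\exp Z^{(t)}_{il}},
$$

$$
X^{(t+1)}=A^{(t)}X^{(t)}W_V^{(t)}. \tag{1}
$$

Each $A^{(t)}$ is nonnegative and its rows sum to one.

## 4 Main Results

The weight of input token $j$ in the context of token $i$ at depth $t$ is

$$
\mathbb P^{(t)}(z_i=j):=\big(A^{(t)}\cdots A^{(0)}\big)_{ij},
$$

also known as attention rollout (Abnar & Zuidema, 2020). We fix an arbitrary input $X^{(0)}$ and omit it from the notation. As in Wu et al. (2025), constants may depend on the network and the input, including $N$, but not on $t$, $i$ or $j$.

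**The attention walk.** Once the input is fixed, the matrices $A^{(t)}$ are deterministic. By the definition of the matrix product, $z_i$ is then distributed as the endpoint of a random walk that starts at $i$ and takes $t+1$ steps. Its transition matrices are $A^{(t)},\dots,A^{(0)}$, in that order.

Our assumptions are those of Wu et al. (2025):

- **A1.** $\sup_t\|W_Q^{(t)}\|_2<\infty$ and $\sup_t\|W_K^{(t)}\|_2<\infty$.
- **A2.** $\sup_t\|W_V^{(0)}\cdots W_V^{(t)}\|_2<\infty$.

The first step of Appendix A shows that, for any mask, there is an $M>0$ with $|Z^{(t)}_{ik}|\le M$ for all $t,i,k$. We write $\delta=e^{-2M}/N$.

### 4.1 The Causal Mask: One Absorbing Token

We begin with the main theorem.

**Theorem 4.1** (Wu et al., 2025). *Assume A1–A2 and take the causal mask. Then $\mathbb P^{(t)}(z_i=1)\to1$ as $t\to\infty$ for each $i\in[N]$. In addition, there are $C,\epsilon\in(0,1)$ with $N\epsilon<1$ such that*

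$$
\mathbb P^{(t)}(z_i=j)\le C\big(1-(j-1)\epsilon\big)^t\qquad(1<j\le i,\ t\ge0). \tag{2}
$$

The proof is in Appendix A. It uses two properties of the mask: every token attends to token 1, and token 1 attends only to itself. The order of the remaining tokens plays no role.

**Why one estimate is enough.** Since $j$ ranges over a finite set, (2) is equivalent to the existence of a single $c\in(0,1)$ with $\mathbb P^{(t)}(z_i=j)\le c^{t+1}$ over the same range of indices. Given $C$ and $\epsilon$, take $c=\max\{C,1-\epsilon\}$. Given $c$, take $C=c$ and $\epsilon=(1-c)/N$.

**The value of $\epsilon$.** The theorem does not specify $\epsilon$. Our proof gives $\delta/N$, whereas the original proof gives $\delta$. The larger value can be recovered by replacing token 1 in our proof with the set $[j-1]$. Under the causal mask the walk cannot leave this set, and a step from outside enters it with probability at least $(j-1)\delta$. Hence

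$$
\mathbb P^{(t)}(z_i\ge j)\le\big(1-(j-1)\delta\big)^{t+1}.
$$

This is the walk form of the submatrix estimate of Herasimchyk et al. (2026). Theorem 4.1 does not need it.

### 4.2 General Masks: A One-Layer Inequality

Under other masks, the walk may need several steps to reach a center node. Let $S$ be the set of center nodes, and suppose it is nonempty. Let $\ell_i$ be the length of a shortest directed path from $S$ to $i$, and put $D=\max_i\ell_i$. We show that the vector $v_i=1-(\delta/2)^{\ell_i}$ satisfies

$$
(A^{(t)}v)_i\le v_i^2
$$

at every layer. Thus each layer contracts $v$, and there is no need to group layers.

**Theorem 4.2.** *Assume A1–A2 and take any mask with a center node. Then*

$$
\mathbb P^{(t)}(z_i=j)\le\big(1-(\delta/2)^D\big)^{t+1}\qquad(i\in[N],\ j\notin S,\ t\ge0).
$$

*In particular, $\mathbb P^{(t)}(z_i\in S)\to1$ for each $i$.*

The two companion theorems follow by identifying $S$ and $D$.

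**Theorem 4.3** (Wu et al., 2025). *Assume A1–A2, take the sliding-window mask of width $w\ge2$, and let $D=\lceil\frac{N-1}{w-1}\rceil$. Then $\mathbb P^{(t)}(z_i=1)\to1$ for each $i$. In addition, there are $C,\epsilon\in(0,1)$ with $N\epsilon^D<1$ such that*

$$
\mathbb P^{(t)}(z_i=j)\le C\big(1-(j-1)\epsilon^D\big)^{t/(2D)}\qquad(1<j\le i,\ t\ge0).
$$

**Theorem 4.4** (Wu et al., 2025). *Assume A1–A2 and take the prefix mask with $K$ prefix tokens. Then $\mathbb P^{(t)}(z_i\in[K])\to1$ for each $i$, and some $\kappa>0$ satisfies $\liminf_t\mathbb P^{(t)}(z_i=k)\ge\kappa$ for all $i\in[N]$ and $k\in[K]$. In addition, there are $C,\epsilon\in(0,1)$ with $N\epsilon<1$ such that*

$$
\mathbb P^{(t)}(z_i=j)\le C\big(1-(j-K)\epsilon\big)^t\qquad(K<j\le i,\ t\ge0).
$$

### 4.3 A Closer Look at the Depth of Collapse

Because $N\epsilon<1$, the factor $(1-\epsilon)^t$ in (2) for $j=2$ stays above $1/2$ for all $t\le N/2$. The mean position of the walk shows that collapse can be guaranteed much sooner. This refinement is not used in the proofs of the theorems above.

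**Theorem 4.5.** *Assume A1–A2. Take the causal mask and $D=1$, or the sliding-window mask and $D=\lceil\frac{N-1}{w-1}\rceil$. Then*

$$
\mathbb P^{(t)}(z_i\ne1)\le(i-1)\Big(1-\frac{e^{-2M}}{2D}\Big)^{t+1}\qquad(i\in[N],\ t\ge0).
$$

For $\alpha\in(0,1)$, the first token therefore has weight at least $1-\alpha$ once there are $2De^{2M}\log(N/\alpha)$ layers. The bound $M$ can be chosen to depend only on the suprema in A1–A2 and the largest row norm of $X^{(0)}$. With these fixed, depth $O(\log N)$ suffices for the causal mask.

## 5 Conclusion

The causal position-bias theorem, rate included, reduces to the statement that a walk which can always step to an absorbing token is absorbed geometrically fast. For other masks, one inequality based on distance from the center nodes takes the place of this statement. We have not revisited the finite-depth results of Wu et al. (2025) on positional encodings.

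## A Proof of Theorem 4.1

For any mask, (1) shows that each row of $X^{(t)}$ is an average of rows of $X^{(0)}W_V^{(0)}\cdots W_V^{(t-1)}$. By A1–A2, the queries and keys are thus bounded uniformly in $t$. So all scores lie in some interval $[-M,M]$, and

$$
A^{(t)}_{ik}\ge e^{-2M}/|\mathcal N_i|\ge\delta\qquad(k\in\mathcal N_i,\ t\ge0). \tag{3}
$$

Under the causal mask, each step of the walk therefore lands on token 1 with probability at least $\delta$, whatever came before. The walk never leaves token 1, so to end elsewhere it must miss this token $t+1$ times in a row:

$$
\mathbb P^{(t)}(z_i\ne1)\le(1-\delta)^{t+1}.
$$

This gives the limit. It also gives (2) with $C=1-\delta$ and $\epsilon=\delta/N$, because $(j-1)\epsilon<N\epsilon=\delta<1$. ∎

## B Proof of Theorem 4.2

Put $\eta=\delta/2$, $v_i=1-\eta^{\ell_i}$ and $\rho=1-\eta^D$, so that $0\le v_i\le\rho$.

A node with an edge into a center node is itself a center node. Hence tokens in $S$ attend only to $S$, and $(A^{(t)}v)_i=v_i=0$ for $i\in S$. A token $i\notin S$ attends to some $k$ with $\ell_k=\ell_i-1$, with weight at least $2\eta$ by (3). Keeping only that term,

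$$
(A^{(t)}v)_i=1-\sum_{l}A^{(t)}_{il}\,\eta^{\ell_l}\le1-2\eta^{\ell_i}\le v_i^2 .
$$

Thus $A^{(t)}v\le\rho v$ for every $t$.

For $j\notin S$, column $j$ of $A^{(0)}$ is at most $v$. Indeed, its entries in $S$ vanish. Any other token $i$ attends both to itself and to the token $k$ above, so by (3) every entry of row $i$ is at most $1-\delta\le v_i$. Applying the nonnegative matrices $A^{(1)},\dots,A^{(t)}$ to this column gives

$$
\mathbb P^{(t)}(z_i=j)\le\rho^tv_i\le\rho^{t+1}.
$$

Summing over $j\notin S$ gives the limit. ∎

## C Proof of Theorem 4.3

Here $S=\{1\}$ and $\ell_i=\lceil\frac{i-1}{w-1}\rceil$, so $D$ is as stated. Theorem 4.2 gives the limit and the bound $C^{t+1}$, where $C=1-(\delta/2)^D$. Take $\epsilon=\delta/(2N)$. Then $N\epsilon^D\le(\delta/2)^D<1$, and therefore

$$
C\le1-(j-1)\epsilon^D\le\big(1-(j-1)\epsilon^D\big)^{1/(2D)}.
$$

Applying this to $t$ of the $t+1$ factors gives the rate. ∎

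## D Proof of Theorem 4.4

If $K=N$, the limit is trivial and the rate is vacuous. Otherwise $S=[K]$ and $D=1$, so Theorem 4.2 gives both, with $C=1-\delta/2$ and $\epsilon=\delta/(2N)$.

For $k\in[K]$, every entry in column $k$ of $A^{(0)}$ is at least $\delta$ by (3). Since $\mathbb P^{(t)}(z_i=k)$ is an average of these entries, $\kappa=\delta$ works at every depth. ∎

## E Proof of Theorem 4.5

Suppose the walk is at $k$, and let $n=|\mathcal N_k|$. By (3), it moves left by each of $0,1,\dots,n-1$ with probability at least $e^{-2M}/n$, and it has no other moves. Its mean leftward move is thus at least $e^{-2M}(n-1)/2$.

Either $n=k$, or $n=w$ under the sliding-window mask. In both cases $n-1\ge(k-1)/D$. Each step therefore multiplies the mean distance to token 1 by at most $1-e^{-2M}/(2D)$. This distance starts at $i-1$, and $\mathbb P^{(t)}(z_i\ne1)\le\mathbb E[z_i-1]$. ∎
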